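# Lorentz Hyperbolic Weighted Regression on Large Domains: Theory for Hub–Periphery Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic representations are used because a large hyperbolic ball has room for a few hubs and many peripheral observations. The existing theory of Lorentz hyperbolic weighted regression (LHWR), however, concerns neighbourhoods small enough to be nearly flat. We determine what the method estimates when the sample size is at most of the order of the volume of the ball, as in hyperbolic network models. Coefficients may vary with direction and with level in the hierarchy.

LHWR can be made consistent exactly when the coefficients do not vary with level. The obstruction extends, in the minimax sense, to every estimator that sees locations only through their distances to the target. In dimension $d$ and radius $R$, such estimators need $n\gg e^{(d-1)R}$, whereas the tangent-plane approximation needs only $n\gg R^{d-1}$. For coefficients that vary with direction alone, we find the best rate over all monotone distance weights, the asymptotic risk, and the limiting law. When hubs are frequent, the leading bias is a fractional Laplacian. For planar networks with degree exponent $2<\gamma<4$, the best rate is $n^{-(2\gamma-4)/(2\gamma-3)}$ for every smooth nonconstant directional field, while Euclidean distance in the Poincaré disk attains $n^{-4/5}$.

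## 1 Introduction

In a hierarchy, the nearest observations need not be the most comparable ones. Measured in flight connections, a regional airport is closer to a large hub than to most other regional airports. A local regression based on such distances borrows information from other levels of the hierarchy, and from hubs that serve distant regions. It matters whether this borrowing fades as the sample grows.

Yüzbaşı and Küçükarslan Yüzbaşı [1] introduced LHWR for the varying-coefficient model

$$
Y_i=x_i^\top\beta(Z_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$

Here $x_i\in\mathbb R^p$, the location $Z_i$ lies in hyperbolic space, and $\beta$ is estimated by least squares with geodesic kernel weights. They motivate the method by exponential volume growth, prove limit theorems for shrinking neighbourhoods, and note that these are different regimes. Their simulations include 500 points in disks of radius 8 and 10, whose areas are about 9,400 and 69,000. Neighbourhoods in those disks are far from small.

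We ask what LHWR estimates in this large-radius regime, and how it compares with the two Euclidean approximations used in [1]. The answer has two parts. A geodesic neighbourhood loses the level of its own centre. It does localize in direction, but with a polynomial tail that no monotone kernel removes.

Manifold smoothing theory [4, 5] uses shrinking neighbourhoods. Consistency theory in metric spaces [6, 7] keeps the design distribution fixed, and the analysis of local averaging on latent position graphs in [8] uses Euclidean positions. Rawal and Vishwanath [9] prove an exponential advantage for hyperbolic over bounded Euclidean representations under Lipschitz regularization. Naddeo et al. [10] report that hyperbolic neural networks predict distance to the root of a tree well. Our separation runs in the opposite direction. There is no conflict, because we fix the representation and compare ways of forming neighbourhoods in it.

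Several ingredients are known. The sampling model, its distance approximation, and the over-representation of hubs among neighbours come from network geometry [2, 3, 11]; see [12] for hubs in nearest-neighbour methods. Kernels with polynomial tails are known to generate fractional Laplacians [13]. To our knowledge, the consistency criterion, the information bound, and the rates below are new.

Sections 2 and 3 describe the design and the estimators. Section 4 states the results, and Section 5 compares the geometries. Appendices A–G contain the proofs.

## 2 From Hubs to Neighbourhoods

### 2.1 The sampling model

We work in $\mathbb H^d$ with curvature $-1$ and put $q=d-1\ge1$. A point at distance $r$ from the root $o$ has Lorentz coordinates $(\cosh r,\ \omega\sinh r)$, where $\omega\in\mathbb S^q$ is its *direction*. Within the ball of radius $R$, its *level* is $t=R-r$. Peripheral points have low level and hubs have high level. We write $d\omega$ for the uniform probability measure on $\mathbb S^q$.

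**Assumption 1 (Hub–periphery design).** The radius $R=R_n$ tends to infinity. The locations are independent. Each has a uniform direction $\Omega_i$ and an independent radius $R-T_i$, with density proportional to $\sinh^q(\alpha r)$ on $[0,R]$. The parameter $\alpha>1/2$ is fixed.

The case $\alpha=1$ is uniform sampling by volume, as in the simulations of [1]. Under the *network scaling* $R=(2/q)\log n+O(1)$, Assumption 1 is the node distribution of a random hyperbolic graph with degree exponent $\gamma=2\alpha+1$. Expected degree is then proportional to $e^{qt/2}$ [2, 3]. Our results depend on

$$
s=q(2\alpha-1)=q(\gamma-2)>0 .
$$

The ball has volume of order $e^{qR}$. We call the design *sparse* if $n=O(e^{qR})$. This includes the network scaling.

**Assumption 2 (Regression model).** Equation (1) holds with $\beta(z)=g(t,\omega)$, where the *profile* $g:[0,\infty)\times\mathbb S^q\to\mathbb R^p$ is bounded and measurable. All $x_i,\varepsilon_i,Z_i$ are mutually independent. The $x_i$ have a fixed bounded law with $M=\mathbb E\,x_ix_i^\top$ positive definite. The $\varepsilon_i$ have a fixed law with mean zero, variance $\sigma^2>0$, and finite fourth moment.

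In network terms, coefficients may depend on expected degree and on position in the similarity space. Both assumptions apply throughout. The profile is fixed except where a supremum over profiles is shown.

### 2.2 Distances seen from the periphery

Fix a target $z$ with level $t$ and direction $\omega$, and put $r=R-t$. For a sampled point $Z$, let $D=d_{\mathbb H}(z,Z)$ and $\xi=\|\Omega-\omega\|$. Ordering points by $D$ is the same as ordering them by

$$
V=\left\{\frac{4e^{-R}(\cosh D-1)}{\sinh r}\right\}^{1/2}.
$$

The hyperbolic law of cosines gives the exact identity

$$
V^2=a(T)\xi^2+b(T),\qquad a(\tau)=e^{-\tau}-e^{\tau-2R},\qquad b(\tau)=\frac{4e^{-R}\{\cosh(\tau-t)-1\}}{\sinh r}. \tag{2}
$$

Equation (2) indicates the mechanism. Since $V$ is close to $\xi e^{-T/2}$, the level of the target almost disappears. A hub can also be a near neighbour even when its direction is far from $\omega$.

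## 3 Estimators and Risk

For nonnegative weights summing to one, the LHWR estimator is

$$
\widehat\beta(z)=\Big(\sum_iw_ix_ix_i^\top\Big)^{-1}\sum_iw_ix_iY_i. \tag{3}
$$

The weights are *monotone* if $w_i\ge w_j$ whenever $D_i\le D_j$. A *monotone distance rule* computes monotone weights as a measurable function of $(D_1,\dots,D_n)$. This function may depend on $n$, on $t$, and on the true model, but not on $\omega$. The definition covers every nonincreasing kernel with a fixed or nearest-neighbour bandwidth, including an oracle choice of bandwidth. The *boxcar rule* gives weight $1/k$ to each of the $k$ nearest points.

We use the loss and risk

$$
L=\min\{1,\|\widehat\beta(z)-\beta(z)\|^2\},\qquad \mathcal R_n(t)=\int\mathbb EL\,d\omega,
$$

with $L=1$ when the local design is singular. Truncation avoids moment conditions on inverse Gram matrices. By Fatou's lemma, our lower bounds on $\mathcal R_n(t)$ also hold for the risk at a target drawn from the design.

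The comparators from [1] use Equation (3) with other distances. *Tangent-E* uses Euclidean distance after the logarithmic map at a reference point $\mu$. Its default reference is the sample mean of the Lorentz coordinates, rescaled to the hyperboloid. *Poincaré-E* uses Euclidean distance between the points $\omega\tanh(r/2)$. We give both methods equal weights on their $k$ nearest points.

## 4 What the Theory Establishes

Constants $c,C>0$ may depend on the model and on $t$, but not on $n$. Inequalities are asserted for all sufficiently large $n$.

### 4.1 When coefficients vary with level

**Theorem 1 (Consistency criterion).** *Suppose the design is sparse.*

*(a) If $g(t,\omega)=g(\omega)$, the boxcar rule with $k\to\infty$ and $k/n\to0$ has $\mathcal R_n(t)\to0$ for every $t$.*

*(b) Suppose $g$ is not almost everywhere equal to a function of $\omega$ alone. Then for every $t$ in a set of positive Lebesgue measure, all monotone distance rules satisfy $\mathcal R_n(t)\ge c$.*

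*(c) Suppose one coordinate of $g$ depends on level alone and is not almost everywhere constant. Then for every $t$ in a set of positive measure and every $\omega$,*

$$
\Pr\{L\ge c\text{ simultaneously for all monotone weights}\}\ge c. \tag{4}
$$

Equation (4) covers kernels and bandwidths chosen from the responses, whether by cross-validation, AICc, or an oracle.

One might instead try signed kernels or extrapolation in the distance, as in [14]. The next theorem shows that the distances to the target do not contain the required information.

**Theorem 2 (Information in the distances).** *Fix $t>0$, $\omega$, and an integer $j\ge1$. Let $\mathcal G$ be the set of profiles whose derivatives of orders $0,\dots,j$ are bounded by one. Put*

$$
\mathcal M_n=\inf_{\widehat\beta}\ \sup_{g\in\mathcal G}\mathbb EL,
$$

*where the infimum is over all measurable functions of $(D_i,x_i,Y_i)_{i\le n}$. Then*

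$$
\mathcal M_n\to0\quad\text{if and only if}\quad n/e^{qR}\to\infty. \tag{5}
$$

The lower bound in Equation (5) persists even if the values $\beta(Z_i)$ are observed without noise.

### 4.2 When coefficients vary only with direction

Define

$$
\rho_n=
\begin{cases}
\min\Big\{n^{-2s/(2s+q)},\ \big(e^{q(2-s)R}\,n^{s-4}\big)^{2/(8-2s+q)}\Big\},&s<2,\\[2pt]
n^{-4/(4+q)}(\log n)^{2q/(4+q)},&s=2,\\[2pt]
n^{-4/(4+q)},&s>2.
\end{cases} \tag{6}
$$

Under the network scaling, and for every sparse design with $\alpha\ge3/4$, the first line has order

$$
n^{-2s/(2s+q)}=n^{-(2\gamma-4)/(2\gamma-3)} .
$$

**Theorem 3 (Best attainable rate).** *Suppose the design is sparse and $g(t,\omega)=g(\omega)$ is not almost everywhere constant. For every $t$, all monotone distance rules satisfy $\mathcal R_n(t)\ge c\rho_n$. If $g\in C^2$, the boxcar rule with $k=\lceil1/\rho_n\rceil$ satisfies $\mathcal R_n(t)\le C\rho_n$.*

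The lower bound holds for each individual field, however smooth. For $s\le2$, the proof traces the loss to hubs in distant directions.

To state the exact bias, let $c_q=|\mathbb S^{q-1}|/|\mathbb S^q|$ and $A=c_q(1/q+1/s)$. With $\Delta$ the spherical Laplacian, define $\phi$ and $B$ as follows.

| Range | $\phi(v)$ | $B(\omega)$ |
|---|---|---|
| $s<2$ | $v^s$ | $\displaystyle A^{-1}\,\mathrm{p.v.}\!\int\frac{g(\omega')-g(\omega)}{\lVert\omega'-\omega\rVert^{q+s}}\,d\omega'$ |
| $s=2$ | $v^2\log(1/v)$ | $\Delta g(\omega)/(q+2)$ |
| $s>2$ | $v^2$ | $s\,\Delta g(\omega)/\{2(q+2)(s-2)\}$ |

For $s<2$, the operator defining $B$ is a negative multiple of a fractional Laplacian of order $s$. It involves the coefficients in every direction.

**Theorem 4 (Bias, variance, and normality).** *Let $g(t,\omega)=g(\omega)$ be $C^2$, and fix $(t,\omega)$. Let $K$ be bounded, nonincreasing, and zero on $[1,\infty)$, with $K(1-x)\sim c_Kx^\nu$ as $x\downarrow0$ for some $c_K>0$ and $\nu\ge0$. Use weights proportional to $K(D_i/H)$, where $H$ is the $(k+1)$th smallest distance. Put*

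$$
v=\Big(\frac{k}{An}\Big)^{1/q},\qquad \theta_\nu=\Big(\frac{q}{q+\min(s,2)}\Big)^{\nu},\qquad \kappa_\nu=\frac{\Gamma(2\nu+1)}{\Gamma(\nu+1)^2}.
$$

*If $k\to\infty$, $v\to0$, and $v^2e^R\to\infty$, then*

$$
\mathbb EL=\theta_\nu^2\phi(v)^2\|B(\omega)\|^2+\frac{\kappa_\nu\sigma^2\operatorname{tr}M^{-1}}{k}+o\{\phi(v)^2+k^{-1}\}. \tag{7}
$$

*If also $\sqrt k\,\phi(v)=O(1)$, then*

$$
\sqrt k\,\{\widehat\beta(z)-\beta(z)-\theta_\nu\phi(v)B(\omega)\}\Rightarrow N_p(0,\kappa_\nu\sigma^2M^{-1}). \tag{8}
$$

Under the network scaling, $v^2e^R\to\infty$ follows from $k\to\infty$. Equations (7) and (8) depend on the kernel only through its order of vanishing at the edge of its support.

For uniform sampling in the plane and the bisquare kernel, the leading bias and covariance are

$$
-\frac{\pi^2k}{32n}(-\Delta)^{1/2}g(\omega)\qquad\text{and}\qquad\frac{6\sigma^2}{k}M^{-1}.
$$

The corresponding variance factor in the small-neighbourhood theory of [1] is $9/5$.

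### 4.3 Other kernels and other distances

**Proposition 1 (Collapse of positive kernels).** *Suppose $n=O(e^{(q-\eta)R})$ for some $\eta>0$. Let $K$ be continuous and strictly positive. Let $H$ be any bandwidth between $\min_iD_i$ and $\max_iD_i$, possibly chosen from the data. At fixed $(t,\omega)$, the difference between LHWR with weights proportional to $K(D_i/H)$ and global least squares tends to zero in probability.*

Thus adaptive Gaussian and exponential kernels do not localize for any neighbour count.

**Proposition 2 (Euclidean comparators).** *Fix $(t,\omega)$. The following bounds hold for suitable $k$.*

*(a) Suppose $n/R^q\to\infty$. Tangent-E, with reference $o$ or with its default reference, satisfies*

$$
\sup_{g\in\mathcal G}\mathbb EL\le C(R^q/n)^{2/(d+2)}. \tag{9}
$$

*With reference $o$, $t>0$, and $g\in C^2$, it satisfies $\mathbb EL\le C(R^q/n)^{4/(d+4)}$.*

*(b) If the design is sparse and $g(t,\omega)=g(\omega)$ is $C^2$, then Poincaré-E satisfies $\mathbb EL\le Cn^{-4/(4+q)}$.*

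Equations (5) and (9) give an exponential separation on the same class of fields. It does not come from knowing the root, since the default reference is computed from the training locations.

## 5 Choosing Among the Geometries

The table gives the planar risks under the network scaling, for nonconstant $C^2$ profiles and $t>0$. The LHWR rates are exact orders. The other entries are upper bounds.

| Field | Best monotone distance rule | Tangent-E at $o$ | Poincaré-E |
|---|---|---|---|
| Varies with level | inconsistent | $(\log n/n)^{2/3}$ | not treated |
| Directional, $2<\gamma<4$ | $n^{-(2\gamma-4)/(2\gamma-3)}$ | $(\log n/n)^{2/3}$ | $n^{-4/5}$ |
| Directional, $\gamma=4$ | $n^{-4/5}(\log n)^{2/5}$ | $(\log n/n)^{2/3}$ | $n^{-4/5}$ |
| Directional, $\gamma>4$ | $n^{-4/5}$ | $(\log n/n)^{2/3}$ | $n^{-4/5}$ |

For $2<\gamma<3$, Tangent-E therefore improves on LHWR by a power of $n$ for every such profile, on a set of levels of positive measure. At $\gamma=2.1$, the directional LHWR rate is only $n^{-1/6}$.

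When selected bandwidths are large relative to the curvature radius, the results suggest the following.

- If effects may differ between hubs and periphery, use a distance that localizes in level, such as Tangent-E.
- If effects depend on direction alone, Poincaré-E has a rate guarantee that is unaffected by hubs.
- If LHWR is retained, the edge of the kernel matters. For uniform planar sampling, the minimum of Equation (7) is proportional to $\{\kappa_\nu/(2^\nu n)\}^{2/3}$. The bisquare and tricube kernels then need $3/2$ and $5/2$ times the sample size of the boxcar.

## 6 Discussion

The lower bounds in Theorems 1(b) and 3 concern weights determined by distances. They include a common bandwidth tuned on an independent sample. For LHWR with a bandwidth selected on the training responses, we prove only Theorem 1(c) and Proposition 1.

Rotational symmetry is used in the harmonic projection and in the exact constants. Theorem 1(c) does not need it: the same proof applies whenever the design density is within constant factors of the one in Assumption 1. The upper bounds concern targets at a fixed level.

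Fields that sharpen as $n$ grows, such as bumps covering a fixed number of observations, are not fixed profiles. Our results therefore do not contradict the advantage that [1] reports for LHWR on sharply localized surfaces. We have not studied finite-sample accuracy.

## 7 Conclusion

On sparsely sampled hyperbolic balls, geodesic neighbourhoods average over levels and reach distant directions through hubs. The first effect determines which fields LHWR can estimate, and the second determines its rate. The Euclidean approximations avoid one or both effects and can be far more accurate than the exact distance.

## Appendix A. The Distribution of Distances

Take $r=R-t\ge2$. In this appendix, constants without a subscript $t$ depend only on $q$ and $\alpha$.

The density $\lambda_R$ of $T$ is at most $Ce^{-(q+s)\tau/2}$ on $[0,R]$, and at least $ce^{-(q+s)\tau/2}$ on $[0,R-1]$. The chord $\xi$ is independent of $T$, with density

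$$
\chi(\xi)=c_q\xi^{q-1}(1-\xi^2/4)^{(q-2)/2},\qquad 0<\xi<2.
$$

By Equation (2), the joint density of $(T,V)$ is

$$
\lambda_R(\tau)\chi(\xi)\frac{v}{a(\tau)\xi},\qquad \xi^2=\frac{v^2-b(\tau)}{a(\tau)}, \tag{A.1}
$$

wherever $0<\xi^2<4$. The definitions also give

$$
\begin{aligned}
&(1-e^{-2})e^{-\tau}\le a(\tau)\le e^{-\tau}&&(\tau\le R-1),\\
&b(\tau)\le8e^{\tau-2r}&&(\tau\ge0),\\
&b(\tau)\ge ce^{\tau-2R}&&(\tau\ge t+1).
\end{aligned} \tag{A.2}
$$

Write $F(v)=\Pr(V\le v)$. Put $\phi_R(v)=\min\{v^s,v^{4-s}e^{(2-s)R}\}$ if $s<2$, and $\phi_R=\phi$ otherwise.

**Lemma A.1 (Balls).** *We have $F(v)\le Cv^q$ for all $v$, and $F(v)\ge cv^q$ for $6e^{-r}\le v\le1$. For $v\le1/2$,*

$$
\mathbb E[\xi^2;V\le v]\le Cv^q\phi(v).
$$

*If also $v\ge e^{-R}$, the right side may be replaced by $C_tv^q\phi_R(v)$.*

*Proof.* We always have $V\ge c\xi e^{-T/2}$. This follows from the first line of (A.2) when $T\le R-1$, and from the third line otherwise. Hence

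$$
\Pr(V\le v\mid\xi)\le C\min\{1,(v/\xi)^{q+s}\}. \tag{A.3}
$$

Integrating against $\chi$ and $\xi^2\chi$ gives the first two upper bounds. For $v\ge6e^{-r}$, the event $\{T\le1,\ \xi\le v/2\}$ implies $V\le v$, which gives the lower bound.

Finally, let $s<2$ and $v\ge e^{-R}$. By (A.2), $V\le v$ forces $e^{T/2}\le C_tve^R$, and hence $\xi\le C_tv^2e^R$. Integrating $\xi^2$ times (A.3) over this range gives at most $C_tv^{q+s}(v^2e^R)^{2-s}$. ∎

**Lemma A.2 (Levels on a sphere).** *Suppose $1\le e^{\tau/2}\le\min\{1/v,\ ve^r/4\}$. Then the conditional density of $T$ at $\tau$, given $V=v$, is at least $ce^{-s\tau/2}$. The corresponding chord satisfies $\tfrac12ve^{\tau/2}\le\xi\le2ve^{\tau/2}$.*

*Proof.* The hypothesis gives $e^\tau\le e^r/4$, so $\tau\le R-1$. It also gives $b(\tau)\le v^2/2$. Therefore

$$
\tfrac12v^2e^\tau\le\xi^2\le\tfrac65v^2e^\tau\le\tfrac65,
$$

and (A.1) is at least $cv^{q-1}e^{-s\tau/2}$. It remains to bound the density of $V$ by $Cv^{q-1}$ when $v\ge4e^{-r}$. In this range $D\ge1$ and $v^2\asymp e^{D+t-2R}$.

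For a point at radius $r'$, put $y=e^{-R}\cosh r'$, and let $m=\max\{q-\alpha q,0\}<q/2$. Since $\sinh(\alpha r')/\sinh r'\le C(\cosh r')^{\alpha-1}$, the design density with respect to volume is at most

$$
Ce^{-qR}y^{-m}\mathbf 1\{y\le1\}.
$$

Use polar coordinates centred at $z$. Let $\zeta$ be the chord between the direction of the point and the direction of $o$. The law of cosines gives

$$
y\ge\tfrac12e^{-R}\zeta^2\sinh r\sinh D\ge ce^{D-t}\zeta^2.
$$

Because $2m<q$, the average of $y^{-m}\mathbf 1\{y\le1\}$ over directions is at most $Ce^{-q(D-t)/2}$. Multiplying by the area of the sphere bounds the density of $D$ by

$$
Ce^{q(D+t-2R)/2}\le Cv^q.
$$

Finally, $dD/dv=2\tanh(D/2)/v\le2/v$. ∎

## Appendix B. Reduction to Local Averages

Write $\delta_i=\beta(Z_i)-\beta(z)$ and

$$
G=\sum_iw_ix_ix_i^\top,\qquad S=\sum_iw_ix_i(x_i^\top\delta_i+\varepsilon_i).
$$

When $G$ is invertible, the estimation error is $G^{-1}S$. Since $\|G\|\le C$, every choice of weights satisfies

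$$
L\ge c\min\{1,\|S\|^2\}. \tag{B.1}
$$

**Lemma B.1 (Conditional risk).** *Suppose the weights are functions of the locations, and put $Q=\|\sum_iw_i\delta_i\|^2+\sum_iw_i^2$. Then*

$$
cQ\le\mathbb E(L\mid Z_1,\dots,Z_n)\le CQ.
$$

*Proof.* Condition on the locations. Then $\mathbb ES=M\sum_iw_i\delta_i$, and the trace of $\operatorname{Var}S$ lies between $\sigma^2\operatorname{tr}(M)\sum_iw_i^2$ and $C\sum_iw_i^2$. Thus $\mathbb E\|S\|^2\asymp Q$. Independence and bounded fourth moments give $\mathbb E\|S\|^4\le CQ^2$.

By the Paley–Zygmund inequality, $\Pr(\|S\|^2\ge cQ)\ge c$. As $Q\le C$, (B.1) gives the lower bound.

For the upper bound, $\mathbb E\|G-M\|^2\le C\sum_iw_i^2$. So $G\succeq M/2$ outside an event of probability at most $CQ$, and then $L\le C\|S\|^2$. ∎

**Lemma B.2 (Nearest neighbours).** *Suppose the design is sparse, $k\to\infty$, and $v=(k/n)^{1/q}\to0$. The $(k+1)$th order statistic $V_{(k+1)}$ lies in $[cv,Cv]$ outside an event of probability $2e^{-ck}$. Given a value in this interval, the $k$ nearest points, in random order, are independent and identically distributed with $\mathbb E\xi^2\le C\phi_R(v)$.*

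*Proof.* Sparsity gives $ve^R\to\infty$. The first claim follows from Lemma A.1 and the binomial Chernoff bounds. Given $V_{(k+1)}=v'$, the nearer points are independent draws from the design conditioned on $V<v'$. Lemma A.1 bounds their second moment. ∎

This standard conditioning is also used for adaptive bandwidths in [1].

For a directional profile $g\in C^2$, let $\bar g(\xi)$ be the average of $g(\omega')-g(\omega)$ over $\|\omega'-\omega\|=\xi$. Then $\mathbb E(\delta\mid T,\xi)=\bar g(\xi)$. Taylor's theorem and symmetry give, uniformly in $\omega$,

$$
\|\bar g(\xi)\|\le C\xi^2,\qquad \bar g(\xi)=\frac{\xi^2}{2q}\Delta g(\omega)+o(\xi^2). \tag{B.2}
$$

## Appendix C. Proof of the Consistency Criterion

Let $\mathcal Y$ be a real spherical harmonic of degree $\ell$ with unit $L^2(d\omega)$ norm. We use the following standard facts [15]. Averaging over points at chord $\xi$ is self-adjoint on $L^2(d\omega)$ and multiplies $\mathcal Y$ by a number $P(\xi)$. Moreover, $|P|\le1$ and

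$$
P(\xi)=1-\frac{\ell(\ell+q-1)}{2q}\xi^2+O(\xi^4).
$$

For a coordinate $g_j$ of the profile, put

$$
f(\tau)=\int g_j(\tau,\omega)\mathcal Y(\omega)\,d\omega,\qquad u(v)=\mathbb E\{f(T)P(\xi)\mid V=v\}.
$$

**Lemma C.1 (Harmonic projection).** *Every monotone distance rule satisfies*

$$
\mathcal R_n(t)\ge c\,\mathbb E\Big[\Big\{f(t)-\sum_iw_iu(V_i)\Big\}^2+\sum_iw_i^2\Big].
$$

*Proof.* Apply Lemma B.1, and then Jensen's inequality given $V_1,\dots,V_n$. This bounds the bias term below by the square of

$$
g_j(t,\omega)-\sum_iw_i\,\mathbb E\{g_j(T_i,\Omega_i)\mid V_i\}.
$$

Neither the rule nor the law of $(T,\xi,V)$ depends on $\omega$. We may therefore integrate over $\omega$ with the $V_i$ fixed. The inner product of the displayed function with $\mathcal Y$ is $f(t)-\sum_iw_iu(V_i)$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1(a).* Let $m(\xi)$ be the mean of $\|g(\omega')-g(\omega)\|^2$ over pairs at chord $\xi$. It is bounded. Approximating $g$ in $L^2$ by continuous functions shows that $m(\xi)\to0$ as $\xi\to0$.

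Lemma B.1 and Jensen's inequality give $\mathcal R_n(t)\le C\{\mathbb Em(\xi^*)+1/k\}$, where $\xi^*$ is the chord of a randomly chosen neighbour. By Lemma B.2, $\xi^*\to0$ in probability. ∎

*Proof of Theorem 1(b).* Spherical harmonics form a countable basis, so some $f$ is not almost everywhere constant. After changing the sign of $\mathcal Y$ if necessary,

$$
f^*:=\operatorname{ess\,sup}f=\operatorname{ess\,sup}|f|>0.
$$

Choose $t_0$ with $\int_0^{t_0}(f^*-f_+)\,d\tau>0$, where $f_+=\max(f,0)$. Choose $v_0\le e^{-t_0/2}$ so that $P(\xi)\ge0$ for $\xi\le2v_0e^{t_0/2}$.

Since $f^*-f(T)P(\xi)\ge0$ almost surely, we have $u\le f^*$. Put $v_1=4e^{t_0/2-r}$. For $v_1\le v\le v_0$, Lemma A.2 gives

$$
f^*-u(v)\ge c\int_0^{t_0}\{f^*-f_+(\tau)\}e^{-s\tau/2}\,d\tau=:c_0>0.
$$

Lemma A.1 gives $F(v_0)\ge2\pi_0$ for some $\pi_0>0$ and all large $n$. Neither $c_0$ nor $\pi_0$ depends on $t$. Set $\eta=c_0\pi_0/3$, and fix any $t$ with $f(t)>f^*-\eta$. Such levels form a set of positive measure.

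Let $\mathcal E$ be the event that all $V_i\ge v_1$ and at least $\pi_0n$ of them are at most $v_0$. By sparsity, the first condition has probability at least $(1-Ce^{-qR})^n\ge c$. The second has probability tending to one. Thus $\Pr(\mathcal E)\ge c$.

On $\mathcal E$, all monotone weights put mass at least $\pi_0$ on the points with $V_i\in[v_1,v_0]$. Consequently,

$$
\sum_iw_iu(V_i)-f(t)\le f^*-c_0\pi_0-f(t)\le-2\eta. \tag{C.1}
$$

Lemma C.1 gives the result. ∎

*Proof of Theorem 1(c).* Apply the preceding argument to the coordinate that depends only on level, with $\mathcal Y=\pm1$ and $P\equiv1$. Let $e$ be the corresponding signed coordinate vector. Condition on $V_1,\dots,V_n$ in $\mathcal E$, and label the points by increasing distance. The variables

$$
X_i=e^\top M^{-1}x_i(x_i^\top\delta_i+\varepsilon_i)-\{u(V_i)-f(t)\}
$$

are independent and centred, with variances at most $C$.

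For a sufficiently large fixed $j_0$, the Hájek–Rényi inequality gives

$$
\Pr\Big\{\sum_{j_0<i\le j}X_i>\eta j/2\text{ for some }j>j_0\Big\}\le\frac{4C}{\eta^2}\sum_{i>j_0}i^{-2}\le\frac12.
$$

Cantelli's inequality gives $\Pr(X_i\le\eta/2)\ge c$ for each $i\le j_0$. By independence, with probability at least $c^{j_0}/2$ we have $\sum_{i\le j}X_i\le\eta j$ for every $j$.

Monotone weights are convex combinations of boxcar weights. On this event, therefore, $\sum_iw_iX_i\le\eta$ for all of them. By (C.1), $e^\top M^{-1}S\le-\eta$ for all of them, and (B.1) proves Equation (4). ∎

## Appendix D. Proof of the Information Bound

*Sufficiency.* Suppose $n/e^{qR}\to\infty$. A ball of radius $h\le1$ about $z$ has design mass at least $ch^de^{-qR}$. Choose $k\to\infty$ with $k=o(ne^{-qR})$. The $k$th smallest distance then tends to zero in probability. By the law of cosines, so does the largest value of $|T_i-t|+\xi_i$ among the neighbours. Lemma B.1 shows that the boxcar rule is uniformly consistent on $\mathcal G$.

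*Necessity.* Passing to a subsequence, assume $n=O(e^{qR})$. We construct two smooth fields that differ at $z$ but have almost the same distribution on each large sphere about $z$.

**Step 1: conditional densities.** Choose an integer $N>q/4$. Put

$$
I=[t/2,\ t+N+1],\qquad y_0=e^{-(t+N+1)},\qquad J(\tau)=\cosh(\tau-t)-1.
$$

Let $C_1$ be a large constant and suppose $C_1e^{-2R}\le y\le y_0$. By (A.1), the conditional density of $T$ given $V^2=y$ is proportional on $I$ to

$$
p_R(y,\tau)\{1-b(\tau)/y\}^{(q-2)/2},
$$

where

$$
p_R(y,\tau)=\lambda_R(\tau)a(\tau)^{-q/2}\Big\{1-\frac{y-b(\tau)}{4a(\tau)}\Big\}^{(q-2)/2}.
$$

On $[0,y_0]\times I$, the function $p_R$ is bounded away from zero and each of its derivatives is bounded, uniformly for large $R$.

The function $b$ equals $J$ times a constant of order $e^{-2R}$. Expand $\{1-b/y\}^{(q-2)/2}$ to degree $N-1$. The conditional density on $I$ then has the form

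$$
p_R(y,\tau)\,\Pi_y\{J(\tau)\}\,\big[1+O\{(e^{-2R}/y)^N\}\big], \tag{D.1}
$$

where $\Pi_y$ is a polynomial of degree below $N$ that is positive on $J(I)$. We normalize $\Pi_y$ so that dropping the last factor preserves the mass of $I$.

**Step 2: matching distributions.** Put $\tau_i=t+i$ for $0\le i\le N$, and $u_0=\min(t,1)/4$. For $|u|\le u_0$ and $0\le y\le y_0$, consider the equations

$$
\sum_{i=0}^N\int_{\tau_i+u}^{\tau_i+u+h_i}J(\tau)^l\,p_R(y,\tau)\,d\tau=0,\qquad l=0,\dots,N-1. \tag{D.2}
$$

They hold at $h_0=\dots=h_N=0$. There, the Jacobian in $(h_1,\dots,h_N)$ is a Vandermonde matrix in the distinct numbers $J(\tau_i+u)$, multiplied by a positive diagonal matrix. Its inverse is bounded uniformly in $u,y,R$.

For small $h_0$, the implicit function theorem therefore solves (D.2) for $h_1,\dots,h_N$. The solutions are smooth in $(h_0,u,y)$, vanish when $h_0=0$, and have derivative bounds uniform in $R$.

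Take $h_0=\eta\Psi(u,y)$, where $\Psi$ is smooth, $\Psi(0,0)=1$, and $\Psi=0$ when $|u|\ge u_0/2$ or $y\ge y_0/2$. For a small fixed $\eta>0$, each map

$$
u\longmapsto\tau_i+u+h_i(u,y)
$$

is an increasing diffeomorphism from $[-u_0,u_0]$ onto $I_i=[\tau_i-u_0,\tau_i+u_0]$, with derivative at least $1/2$.

Let $m_0$ be smooth and compactly supported, with $m_0(\tau)=\tau-\tau_i$ on each $I_i$. For $y\le y_0$ and $\tau\in I_i$, let $m_1(y,\tau)$ be the inverse of the $i$th diffeomorphism. Elsewhere put $m_1=m_0$.

Equation (D.2) says that, within $\bigcup_iI_i$, the sets $\{m_0\le u\}$ and $\{m_1(y,\cdot)\le u\}$ have equal mass under each measure $J^lp_R\,d\tau$. Thus $m_0(T)$ and $m_1(y,T)$ have the same conditional law once the last factor in (D.1) is dropped.

**Step 3: testing.** Define two profiles whose first coordinates are

$$
c\,m_0(\tau)\qquad\text{and}\qquad c\,m_1\big(a(\tau)\|\omega'-\omega\|^2+b(\tau),\ \tau\big),
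$$

and whose other coordinates vanish. For a small fixed $c$, both lie in $\mathcal G$ for all large $R$. At the target their values are $0$ and $cu^*$, where $u^*+\eta\Psi(u^*,0)=0$. The number $u^*$ is nonzero and does not depend on $R$.

Let $\mathsf H$ be the Hellinger distance between the two laws of $(V,\beta(Z))$. The fields coincide when $V^2>y_0$. In the range of (D.1), Step 2 and the triangle inequality bound the conditional Hellinger distance by $C(e^{-R}/V)^{2N}$. Since $F(v)\le Cv^q$ and $4N>q$,

$$
\mathsf H^2\le C\,\mathbb E\min\{1,(e^{-R}/V)^{4N}\}\le Ce^{-qR}\le C/n.
$$

Each observation $(D_i,x_i,Y_i)$ is obtained from $(V_i,\beta(Z_i))$ by a randomization common to both models. By Le Cam's inequality [16, Chapter 2], the two error probabilities of any test sum to at least $\tfrac12(1-\mathsf H^2/2)^{2n}\ge c$. Since the target values are a fixed distance apart, $\mathcal M_n\ge c$. ∎

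## Appendix E. Proof of the Rate Theorem

Put $v_n=(n\rho_n)^{-1/q}$. Substitution in Equation (6), together with sparsity, gives

$$
v_n\to0,\qquad \phi_R(v_n)^2\asymp\rho_n,\qquad v_ne^R\ge c\rho_n^{-1/q}\to\infty.
$$

*Lower bound.* Choose a coordinate and a harmonic of degree $\ell\ge1$ for which the constant $f$ is nonzero. Put $h(v)=\mathbb E\{1-P(\xi)\mid V=v\}\ge0$. Lemma C.1 gives

$$
\mathcal R_n(t)\ge c\,\mathbb E\Big[\Big\{\sum_iw_ih(V_i)\Big\}^2+\sum_iw_i^2\Big]. \tag{E.1}
$$

Choose $v_0\le1/2$ with $1-P(\xi)\ge c\xi^2$ for $\xi\le4v_0$. For $v_n\le v\le v_0$, put $W=\min\{2v_0/v,\ ve^r/4\}\ge2$. Lemma A.2 and the substitution $y=e^{\tau/2}$ yield

$$
h(v)\ge cv^2\int_1^Wy^{1-s}\,dy\ge c\phi_R(v_n). \tag{E.2}
$$

The last inequality is checked in three cases.

- If $s<2$, then $v^2W^{2-s}\asymp\phi_R(v)$, and $\phi_R$ is increasing.
- If $s>2$, the integral is bounded below and $v\ge v_n$.
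- If $s=2$ and $v\le\sqrt{v_n}$, then $\log W\ge c\log n$. For larger $v$, use $v^2\ge v_n\ge\phi(v_n)$.

By Lemma A.1 and the Markov and Chebyshev inequalities, the following event has probability at least $1/2$: at most $C/\rho_n$ points have $V_i\le v_n$, and at least $\pi_0n$ have $V_i\le v_0$. Here $\pi_0>0$ is fixed.

On this event, monotone weights put mass at least $\pi_0$ on $\{V_i\le v_0\}$. If mass at least $\pi_0/2$ lies on $\{V_i\le v_n\}$, then $\sum_iw_i^2\ge c\rho_n$ by Cauchy–Schwarz. Otherwise, (E.2) gives $\sum_iw_ih(V_i)\ge c\sqrt{\rho_n}$. In both cases (E.1) gives the lower bound.

*Upper bound.* Condition as in Lemma B.2. By (B.2), the average of the $k$ neighbouring $\delta_i$ has mean $O\{\phi_R(v_n)\}$ and variance $O(1/k)$, uniformly in $\omega$. Lemma B.1 gives

$$
\mathcal R_n(t)\le C\{\phi_R(v_n)^2+1/k\}\le C\rho_n.\qquad∎
$$

## Appendix F. Proof of the Bias–Variance Expansion and Normality

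**Step 1: ball averages.** Consider any sequence $v\to0$ with $v^2e^R\to\infty$. Equations (2) and (A.2) give

$$
|V^2-\xi^2e^{-T}|\le Ce^{-R}=o(v^2).
$$

Also $\Pr(T\ge\tau)\sim e^{-(q+s)\tau/2}$ uniformly for $0\le\tau\le2\log(2/v)+1$, because $R-\tau\to\infty$ throughout that range. Hence, uniformly in $\xi$,

$$
\Pr(V\le v\mid\xi)=\{1+o(1)\}\min\{1,(v/\xi)^{q+s}\}.
$$

Integrating against $\chi$ gives $F(v)\sim Av^q$. Integrating against $\bar g\chi$ and using (B.2) gives

$$
\frac{\mathbb E[\delta;V\le v]}{v^q\phi(v)}\longrightarrow
\begin{cases}
\displaystyle\int_0^2\bar g(\xi)\xi^{-q-s}\chi(\xi)\,d\xi,&s<2,\\[8pt]
\dfrac{c_q\Delta g(\omega)}{2q},&s=2,\\[8pt]
\dfrac{c_q\Delta g(\omega)}{2q}\Big(\dfrac1{q+2}+\dfrac1{s-2}\Big),&s>2.
\end{cases} \tag{F.1}
$$

The first case is dominated convergence. In the second, the leading term comes from $\int_v^1d\xi/\xi$. In the third, substitute $\xi=vy$. Each limit equals $AB(\omega)$.

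**Step 2: limiting weights.** Now take $v$ as in the theorem. Step 1 and the Chernoff bounds show that $V_{(k+1)}/v$ lies in an interval shrinking to one, outside an event of probability $o(1/k)$. It therefore suffices to work conditionally on $V_{(k+1)}=v'$, for an arbitrary sequence $v'\sim v$. Write $\mathbb E'$ for the law of one neighbour, which is the design conditioned on $V<v'$.

We have $H\to\infty$. A neighbour with $V=yv'$ satisfies $\sinh(D/2)=y\sinh(H/2)$. Thus $H-D\le2\log(1/y)$, and $H-D\to2\log(1/y)$ for fixed $y\in(0,1)$. The rescaled weight

$$
\psi_n(y)=c_K^{-1}(H/2)^\nu K(D/H)
$$

is nonincreasing, converges to $\{\log(1/y)\}^\nu$, and is bounded by a constant multiple of this limit.

For $j=1,2,4$, write $\psi_n^j=\int_0^\infty\mathbf 1\{\psi_n^j>x\}\,dx$. Each level set is a ball $\{V<v'y\}$, up to a null set. By Step 1, its $\mathbb E'$-mass tends to $y^q$. Likewise,

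$$
\frac{\mathbb E'[\delta;V<v'y]}{\phi(v)}\to y^{q+\min(s,2)}B(\omega).
$$

These limits are locally uniform in $y\in(0,1]$. By Lemma A.1, both quantities are bounded in norm by $Cy^q$. Dominated convergence now gives

$$
\mathbb E'\psi_n^j\to\frac{\Gamma(j\nu+1)}{q^{j\nu}},\qquad
\frac{\mathbb E'[\psi_n\delta]}{\phi(v)}\to\frac{\Gamma(\nu+1)}{\{q+\min(s,2)\}^\nu}B(\omega). \tag{F.2}
$$

Also $\mathbb E'\|\delta\|^4\le C\mathbb E'\xi^2\to0$, so $\mathbb E'[\psi_n^2\|\delta\|^2]\to0$.

**Step 3: the estimator.** Define $G$ and $S$ with weights $\psi_n/(k\,\mathbb E'\psi_n)$. This rescaling leaves $G^{-1}S$ unchanged. Under the conditional law, (F.2) gives

$$
\mathbb EG=M,\qquad \mathbb ES=\theta_\nu\phi(v)M\{B(\omega)+o(1)\},\qquad k\operatorname{Var}S\to\kappa_\nu\sigma^2M.
$$

The fourth central moments of $G$ and $S$ are $O(k^{-2})$, and their summands have bounded fourth moments before division by $k$. Lyapunov's theorem and Slutsky's theorem prove Equation (8).

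For Equation (7), put $Q=\phi(v)^2+1/k$. For fixed small $\eta>0$, the event $\{\|G-M\|>\eta\}$ has probability $O(k^{-2})=o(Q)$. Off this event,

$$
\|G^{-1}S\|=\{1+O(\eta)\}\|M^{-1}S\|.
$$

Since $\mathbb E\|S\|^4=O(Q^2)$, discarding the event and truncating at one each change $\mathbb E\|M^{-1}S\|^2$ by $o(Q)$. Letting $\eta\downarrow0$ gives $\mathbb EL=\mathbb E\|M^{-1}S\|^2+o(Q)$, which is Equation (7). ∎

## Appendix G. Proofs for Other Kernels and Distances

*Proof of Proposition 1.* Lemma A.1 and a union bound give $\min_iV_i\ge e^{-R+\eta R/(2q)}$ with probability tending to one. Since $V^2\le Ce^{D-2R}$, all distances then lie in $[cR,2R]$. The same inequality and $F(v)\le Cv^q$ give $2R-D_1=O_p(1)$.

The kernel is uniformly continuous and bounded away from zero on $[0,2/c]$. Therefore

$$
U_i=\sup_{cR\le H\le2R}\Big|\frac{K(D_i/H)}{K(2R/H)}-1\Big|
$$

is bounded and has mean tending to zero. It is independent of $(x_i,\varepsilon_i)$. After division by $nK(2R/H)$, the weighted Gram matrix and score thus differ from their unweighted versions by $o_p(1)$. The unweighted Gram matrix converges to $M$, which proves the claim. ∎

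*Proof of Proposition 2(a).* The squared tangent distance at $o$ is

$$
(T-t)^2+r(R-T)\xi^2.
$$

A tangent ball of radius $h\le1$ about $z$ therefore has design mass at least $ch^d/R^q$. Take $h=C(kR^q/n)^{1/d}\to0$. Outside an event of probability $e^{-ck}$, this ball contains more than $k$ points. All of them satisfy $|T-t|+\xi\le Ch$. Lemma B.1 gives $\mathbb EL\le C(h^2+1/k)$ uniformly on $\mathcal G$. Choosing $k\asymp(n/R^q)^{2/(d+2)}$ proves Equation (9) for reference $o$.

For the default reference, the vectors $e^{-R}Z_i$ are bounded. Their spatial mean is zero and their time mean is at least $c$. Chebyshev's inequality gives $\Pr\{d_{\mathbb H}(\mu,o)>1\}\le C/n$.

Write $\mathbf u=(z_1,\dots,z_d)/z_0=\omega\tanh r$. For two points at radii $R+O(1)$, tangent distance at $o$ is comparable to

$$
|\log z_0-\log z_0'|+R\,\|\mathbf u-\mathbf u'\|. \tag{G.1}
$$

If $d_{\mathbb H}(\mu,o)\le1$, the Lorentz boost taking $\mu$ to $o$ multiplies $z_0$ by an affine function of $\mathbf u$ with values in $[e^{-1},e]$. It acts on $\mathbf u$ by a uniformly Lipschitz map, and the same is true of its inverse. It therefore changes (G.1) by a bounded factor. Tangent distances from $z$ at $\mu$ and at $o$ are thus comparable whenever either is at most one, and the preceding bound applies.

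For the second-order bound, use reference $o$ and $t>0$. On a fixed small tangent ball about $r\omega$, the design density is proportional to $\sinh^q(\alpha\|y\|)/\|y\|^q$. Its logarithmic gradient is bounded uniformly in $R$, as are the first two derivatives of $g(R-\|y\|,y/\|y\|)$. By symmetry of a Euclidean ball, the mean of $\delta$ over a ball of radius at most $h$ is $O(h^2)$. Conditioning on the $(k+1)$th tangent distance and applying Lemma B.1 gives $\mathbb EL\le C(h^4+1/k)$. Take $k\asymp(n/R^q)^{4/(d+4)}$. ∎

*Proof of Proposition 2(b).* Put $\varrho=\tanh(r/2)$ and $\varrho'=\tanh\{(R-T)/2\}$. The squared Poincaré-E distance is

$$
(\varrho-\varrho')^2+\varrho\varrho'\xi^2.
$$

Take $k\asymp n^{4/(4+q)}$ and $h=C(k/n)^{1/q}$. Sparsity gives $he^R\to\infty$. The ball of radius $h$ therefore contains $\{T\le1,\ \xi\le h/2\}$ and is contained in $\{\xi\le2h\}$. It contains at least $k$ points outside an event of probability $e^{-ck}$.

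Selection depends only on the pairs $(T_i,\xi_i)$. Given these, the selected $\delta_i$ are independent and bounded, with means $O(h^2)$ by (B.2). Lemma B.1 gives

$$
\mathbb EL\le C(h^4+1/k)\le Cn^{-4/(4+q)}.\qquad∎
$$
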